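# A Short Convergence Proof for Safe-EF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe-EF is an error feedback method for distributed non-smooth convex problems with a functional constraint. Its main convergence theorem, due to Islamov, As and Fatkhullin, asserts the rate $O(RM/\sqrt{\delta_{\rm s}\delta T})$ under compression in both directions. We give a short proof based on one potential that is linear in the norms of the compression errors. It needs no tuned Young inequalities, no geometric series, and no lower bound on the number of nearly feasible iterates. The same potential handles randomized compressors, where the original argument has a gap. We prove the stated rate whenever either direction is deterministic or $\delta_{\rm s}\le\delta$. In the remaining regime we show that the statement is false as printed. One scalar check on the output restores it for all contractive compressors.

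## 1 Introduction

We consider $n$ workers and a server that jointly solve

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{subject to}\qquad g(x):=\frac1n\sum_{i=1}^n g_i(x)\le 0. \tag{1}
$$

The functions are convex and $M$-Lipschitz, and the starting point is within distance $R$ of a solution $x^*$. Messages are compressed with accuracy $\delta$ by the workers and $\delta_{\rm s}$ by the server.

**The guarantee for Safe-EF.** Islamov, As and Fatkhullin [1] combine the switching subgradient method [2] with error feedback on the workers [3] and on the server [4]. Their method averages the iterates over the set $\mathcal B$ of rounds with $g(x^t)\le c$. Their main theorem [1, Section 4.3] states that, for a suitable stepsize $\gamma$ and threshold $c$, this average $\bar x$ satisfies

$$
\mathbb E[f(\bar x)-f(x^*)]\le O(\varepsilon),\qquad \mathbb E[g(\bar x)]\le O(\varepsilon),\qquad \varepsilon:=\frac{RM}{\sqrt{\delta_{\rm s}\delta T}}. \tag{2}
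$$

The proof [1, Appendix D] chains four second-moment estimates and solves two recursions using tuned Young inequalities. It then uses a case distinction and two arguments by contradiction to control $|\mathcal B|$.

> **Question 1:** Can one telescoping inequality account for both compression errors?

**Randomized compressors.** That proof draws conclusions about $|\mathcal B|$ from an inequality that holds only in expectation. For randomized compressors, $\mathcal B$ is random and may be empty. We set $\bar x:=x^0$ in that event. The gap goes beyond this convention.

**Example 1.** For every sufficiently large even $T$, there is an instance of (1) with $n=1$, $d=2$, $R=1$, $M=\sqrt2$, and randomized compressors with $\delta=\frac{\ln T}{8T}$ and $\delta_{\rm s}=\frac12$, on which Safe-EF satisfies

$$
\max\{\mathbb E[f(\bar x)-f(x^*)],\ \mathbb E[g(\bar x)]\}\ge \tfrac18\qquad\text{for all }\gamma,c>0 .
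$$

Here $\varepsilon=\sqrt{32/\ln T}\to0$, so (2) cannot hold for every pair of contractive compressors. The proof is in Appendix B.

> **Question 2:** When is (2) true, and what replaces it in general?

## 2 Contributions

- We replace the four second-moment estimates by one drift inequality (Lemma 1), and the analysis of $|\mathcal B|$ by a classical sign argument (Lemma 2). These two lemmas prove (2) whenever $|\mathcal B|$ is non-random, which is the setting where the argument of [1] applies.
- Squaring the drift inequality gives a tail bound (Lemma 3). This yields the rate (2) for all contractive compressors, with the parameters of [1] and unchanged iterations, once a scalar check is applied to the output (Theorem 1).
- We show that the check can be dropped if either direction is deterministic or $\delta_{\rm s}\le\delta$ (Theorem 2). By Example 1, it cannot be dropped in general.

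## 3 Assumptions and Communication Protocol

The assumptions are those of [1]. We write $f^*:=f(x^*)$ and $s^+:=\max\{s,0\}$, and use the Euclidean norm.

**Assumption 1.** All $f_i,g_i\colon\mathbb R^d\to\mathbb R$ are convex, and (1) has a solution $x^*$ with $\|x^0-x^*\|\le R$.

**Assumption 2.** All subgradients of $f_i$ and $g_i$ have norm at most $M$.

In particular,

$$
|f(x^0)-f^*|\le MR,\qquad g(x^0)\le MR. \tag{3}
$$

**Definition 1.** A possibly randomized map $\mathcal C\colon\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb C(\delta)$, where $\delta\in(0,1]$, if $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\delta)\|z\|^2$ for every $z$.

The workers use $\mathcal C_1,\dots,\mathcal C_n\in\mathbb C(\delta)$ and the server uses $\mathcal C_0\in\mathbb C(\delta_{\rm s})$. As usual, each uplink phase and each downlink phase uses fresh randomness. Different workers need not be independent.

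## 4 Main Results

### 4.1 Safe-EF Method

Start from $w^0=x^0$ and $e_i^0=0$. In round $t=0,\dots,T-1$, worker $i$ takes the subgradient $h_i^t=f_i'(x^t)$ if $g(x^t)\le c$, and $h_i^t=g_i'(x^t)$ otherwise. The updates are

$$
\begin{aligned}
v_i^t&=\mathcal C_i(e_i^t+h_i^t), &\qquad e_i^{t+1}&=e_i^t+h_i^t-v_i^t,\\
w^{t+1}&=w^t-\gamma v^t, & x^{t+1}&=x^t+\mathcal C_0(w^{t+1}-x^t).
\end{aligned}
$$

Here $v^t,h^t,e^t$ denote averages over the workers. Define

$$
\mathcal B:=\{0\le t<T: g(x^t)\le c\},\qquad \bar x:=\frac1{|\mathcal B|}\sum_{t\in\mathcal B}x^t ,
$$

with $\bar x:=x^0$ if $\mathcal B=\emptyset$. The *checked output* is

$$
\tilde x:=\begin{cases}\bar x&\text{if } f(\bar x)\le f(x^0)+MR+c,\\ x^0&\text{otherwise.}\end{cases}
$$

The check costs each worker one number, $f_i(\bar x)-f_i(x^0)$, sent once at the end.

### 4.2 Convergence Upper Bound

**Theorem 1.** Let Assumptions 1 and 2 hold, let $T\ge1$, and choose

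$$
\gamma=\frac{R\sqrt{\delta_{\rm s}\delta}}{M\sqrt T},\qquad c\ge21\varepsilon .
$$

**(a)** If $|\mathcal B|$ is non-random, then $\mathcal B\ne\emptyset$, $\ \mathbb E[f(\bar x)-f^*]\le c$ and $g(\bar x)\le c$.

**(b)** For arbitrary compressors, with probability at least $1-\frac{10}{\min\{\delta,\delta_{\rm s}\}T}$, we have $\mathcal B\neq\emptyset$, $\ f(\bar x)-f^*\le c$, $\ g(\bar x)\le c$ and $\tilde x=\bar x$.

**(c)** For arbitrary compressors,

$$
\mathbb E[f(\tilde x)-f^*]\le c+5\varepsilon,\qquad \mathbb E[g(\tilde x)]\le c+5\varepsilon .
$$

The proof is in Appendix C. The parameters of [1], namely this $\gamma$ and $c=32\varepsilon$, are allowed. Taking $c=21\varepsilon$ gives the bound $26\varepsilon$ in (c).

**Deterministic compressors.** Part (a) gives (2) for Top-$K$ and all other deterministic compressors, used in both directions.

**No constraints.** If $g\equiv0$, then $|\mathcal B|=T$. So part (a) gives (2) for randomized compressors too.

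**Key steps of the proof.** Let $a_t$ and $b_t$ be the normalized sizes of the uplink and downlink errors. Measured in the conditional $L^2$ norm, both obey linear recursions, by the triangle inequality alone. A weighted sum of the two telescopes and bounds the total error. The subgradient inequality then shows that $\sum_{t\in\mathcal B}(f(x^t)-f^*-c)$ is negative. This gives both $\mathcal B\ne\emptyset$ and the objective bound, whatever the size of $\mathcal B$.

## 5 Extension to the Unchecked Average

**Theorem 2.** In the setting of Theorem 1, $\mathbb E[g(\bar x)]\le c+3\varepsilon$ for arbitrary compressors. Moreover,

$$
\mathbb E[f(\bar x)-f^*]\le c+116\varepsilon
$$

under any one of the following conditions:

1. $\delta_{\rm s}\le\delta$;
2. $\mathcal C_0$ is deterministic;
3. $\mathcal C_1,\dots,\mathcal C_n$ are deterministic.

The proof is in Appendix D. Condition 1 covers the same randomized compressor, such as Rand-$K$, in both directions. Condition 2 covers unidirectional compression with arbitrary worker compressors.

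## 6 Limitations and Future Work

One case of the printed statement is not proved here: the objective bound for the unchecked average when there is a constraint, both directions are randomized, and $\delta<\delta_{\rm s}$. Example 1 shows that it is false in general, and Theorem 1(b,c) replaces it. The compressors in that example are artificial, and we leave open whether particular pairs, such as two Rand-$K$ operators, ever need the check. We do not revisit the lower bound or the stochastic-oracle result of [1].

## Appendix A. Additional Related Work

Several ingredients are borrowed. The virtual iterates in Lemma 2 come from [5, 6] and are also used in [1]. The sign argument is the standard one for uncompressed switching methods; see the proof of [7, Theorem 1]. Potentials with unsquared error norms appear in the analysis of normalized EF21 [8]. The squaring step in Lemma 3 is modelled on Kingman's bound for queues [9]. What we add is the joint drift inequality for the two directions, its use to handle a random $\mathcal B$, and the counterexample.

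The closest later work is by Upadhyay et al. [10]. They report errors in the analysis of [1], so we claim no priority for noticing that it needs repair. Their guarantees for a related switching method assume deterministic compressors and a compact domain. Yang, Li and Zhang [11] allow randomized compressors in both directions, and improve the dependence on $\delta$ with a different, blocked algorithm. They treat a known bounded domain rather than a functional constraint, so no random averaging set arises.

## Appendix B. Failure of the Unchecked Average

**Proof of Example 1.** Write $[x]_j$ for the $j$-th coordinate of $x$. Let

$$
f(x)=(-[x]_1)^+,\qquad g(x)=\big([x]_1+|[x]_2|\big)^+,\qquad x^0=(1,0),\qquad g'(x^0)=(1,1).
$$

Then $x^*=0$, $f^*=0$, and $f,g\ge0$. Take the independent compressors

$$
\mathcal C_1(z)=\begin{cases}z&\text{w.p. }\delta,\\ (0,\,2[z]_2)&\text{otherwise,}\end{cases}
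\qquad
\mathcal C_0(z)=\begin{cases}z&\text{w.p. }1-1/T,\\ z-\big(\sqrt{T/2}\,|[z]_2|,\ 0\big)&\text{otherwise.}\end{cases}
$$

They lie in $\mathbb C(\delta)$ and $\mathbb C(1/2)$, respectively. Call a transmission *exact* if it takes the first branch.

*Case $c\ge1$.* Since $g(x^0)=1$ and $f'(x^0)=0$, the method never moves. Hence $g(\bar x)=1$.

*Case $\gamma T\le\frac12$.* With probability $(1-1/T)^T\ge\frac14$ the server is always exact, and then $x^t=w^t$ for all $t$. The sum $\sum_{s<t}[v^s]_1$ equals the sum of $[h^s]_1$ up to the last exact worker round, so it is at most $T$. Thus $[x^t]_1\ge\frac12$ for all $t\le T$ on this event, and $\mathbb E[g(\bar x)]\ge\frac18$.

*Case $c<1$ and $\gamma T>\frac12$.* For an integer $\tau$ with $T/2\le\tau<T$, consider the event that the worker is never exact and the server is inexact precisely in round $\tau-1$. These $T/2$ events are disjoint. Since $1-\delta\ge e^{-2\delta}$, their total probability is

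$$
\frac T2\,(1-\delta)^T\,\frac1T\Big(1-\frac1T\Big)^{T-1}\ge\frac{T^{-1/4}}8 .
$$

On such an event, $[w^t]_1=1$ for all $t$, and $x^t=w^t$ for $t\ne\tau$. So $g(x^t)\ge1>c$ for $t\neq\tau$. By induction, for $t\le\tau$,

$$
[e^t]_2=(-1)^t\,t,\qquad [w^t]_2=(-1)^t\,2\gamma\lceil t/2\rceil .
$$

Indeed, for $t<\tau$ these formulas give $h^t=(1,(-1)^t)$ and $[v^t]_2=2(-1)^t(t+1)$, which give the formulas at $t+1$.

The server's input in round $\tau-1$ is therefore $(0,\pm2\gamma\tau)$. Hence

$$
[x^\tau]_1=1-\sqrt{2T}\,\gamma\tau,\qquad |[x^\tau]_2|\le2\gamma\tau .
$$

Since $\gamma\tau>\frac14$, we get $g(x^\tau)=0$ for $T\ge18$. So $\mathcal B=\{\tau\}$ and $f(\bar x)\ge\sqrt{2T}/4-1$ on this event. It follows that

$$
\mathbb E[f(\bar x)]\ge\frac{T^{-1/4}}8\Big(\frac{\sqrt{2T}}4-1\Big)\longrightarrow\infty.\qquad\blacksquare
$$

For large $T$, the parameters of [1] fall in the last case. That case does not depend on how $\bar x$ is defined when $\mathcal B$ is empty.

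## Appendix C. Convergence Upper Bound with Bidirectional Compression

Let $\mathcal F_t$ be the history just before the compressions of round $t$. For a real random variable $Y$, write $|Y|_t:=\mathbb E[Y^2\mid\mathcal F_t]^{1/2}$. This conditional norm obeys the triangle inequality and dominates $\mathbb E[Y\mid\mathcal F_t]$.

Define the normalized errors

$$
a_t:=\frac1{nM}\sum_{i=1}^n\|e_i^t\|,\qquad b_t:=\frac{\|w^t-x^t\|}{\gamma M}.
$$

With $\kappa:=10/(\delta_{\rm s}\delta)$, define the potential, the cost of round $t$, and the normalized total cost by

$$
U_t:=\kappa a_t+\frac{2b_t}{\delta_{\rm s}},\qquad r_t:=b_t+\frac{a_t+1}{\delta_{\rm s}},\qquad Z:=\frac1{\kappa T}\sum_{t<T}r_t .
$$

The choice of $\gamma$ and the definition of $\varepsilon$ give

$$
\frac{R^2}{\gamma T}=\varepsilon,\qquad \gamma M^2\kappa=10\varepsilon,\qquad MR\sqrt{\kappa/T}=\sqrt{10}\,\varepsilon. \tag{4}
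$$

**Lemma 1.** For every $t<T$,

$$
|U_{t+1}|_t\le U_t-r_t+\kappa. \tag{5}
$$

Consequently, $\mathbb E Z\le1$.

*Proof.* Since $v^t=e^t+h^t-e^{t+1}$, the server's input satisfies

$$
\|w^{t+1}-x^t\|\le\gamma M\,(b_t+a_t+1+a_{t+1}). \tag{6}
$$

The vectors $e_i^{t+1}$ and $w^{t+1}-x^{t+1}$ are the errors made in compressing $e_i^t+h_i^t$ and $w^{t+1}-x^t$. Definition 1, the triangle inequality and $\sqrt{1-s}\le1-s/2$ therefore give, in turn,

$$
|a_{t+1}|_t\le\Big(1-\frac\delta2\Big)(a_t+1),\qquad |b_{t+1}|_t\le\Big(1-\frac{\delta_{\rm s}}2\Big)b_t+2(a_t+1). \tag{7}
$$

Add these with weights $\kappa$ and $2/\delta_{\rm s}$. Since $\kappa\delta/2=5/\delta_{\rm s}$, the result is (5). Finally, take expectations and sum over $t$, using $U_0=0\le U_T$. ∎

**Lemma 2.** On every run,

$$
\frac1T\sum_{t\in\mathcal B}\big(f(x^t)-f^*-c\big)\le\Big(\frac12+10Z\Big)\varepsilon-c. \tag{8}
$$

*Proof.* The virtual iterates $y^t:=w^t-\gamma e^t$ satisfy $y^0=x^0$, $\ y^{t+1}=y^t-\gamma h^t$ and $\|x^t-y^t\|\le\gamma M(a_t+b_t)$. Expanding the square and using $a_t+b_t+1\le r_t$ gives

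$$
\|y^{t+1}-x^*\|^2\le\|y^t-x^*\|^2-2\gamma\langle h^t,x^t-x^*\rangle+2\gamma^2M^2r_t. \tag{9}
$$

Summing over $t$ and using (4), the average of $\langle h^t,x^t-x^*\rangle$ is at most $(\frac12+10Z)\varepsilon$. By convexity, this inner product is at least $f(x^t)-f^*$ for $t\in\mathcal B$, and at least $g(x^t)-g(x^*)>c$ otherwise. Subtracting $c$ gives (8). ∎

**Proof of Theorem 1(a).** By Lemma 1, the right side of (8) has negative expectation. So the constant $|\mathcal B|$ is nonzero. Multiply by $T/|\mathcal B|$ and use convexity of $f$ to get $\mathbb E[f(\bar x)-f^*]\le c$. Convexity of $g$ gives $g(\bar x)\le c$. ∎

When $|\mathcal B|$ is random, we also need a tail bound for $Z$. Put $\ell:=10/\min\{\delta,\delta_{\rm s}\}$. The definitions give

$$
0\le U_t\le\ell\, r_t,\qquad 1\le\ell\le\kappa. \tag{10}
$$

**Lemma 3.** $\mathbb P(Z>2)\le\min\{1/2,\ \ell/T\}$.

*Proof.* The bound $1/2$ is Markov's inequality. For the other bound, set $X_t:=\sum_{s<t}(r_s-\kappa)$ and $V_t:=U_t+X_t^+$. Since $X_{t+1}$ is $\mathcal F_t$-measurable, (5) and (10) give

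$$
|V_{t+1}|_t\le U_t-r_t+\kappa+(X_t+r_t-\kappa)^+\le\max\Big\{V_t,\ \Big(1-\frac1\ell\Big)V_t+\frac1\ell\cdot\ell\kappa\Big\}.
$$

By convexity of the square,

$$
\mathbb E[V_{t+1}^2\mid\mathcal F_t]\le V_t^2+\ell\kappa^2. \tag{11}
$$

Since $V_0=0$, we obtain $\mathbb E V_T^2\le T\ell\kappa^2$. If $Z>2$, then $V_T\ge X_T>\kappa T$. Markov's inequality for $V_T^2$ finishes the proof. ∎

**Proof of Theorem 1(b,c).** If $Z\le2$, the right side of (8) is negative. Then $\mathcal B\ne\emptyset$, and convexity gives $f(\bar x)-f^*\le c$ and $g(\bar x)\le c$. By (3), the check accepts $\bar x$. Together with Lemma 3, this proves (b).

On every run, (3) and the check bound both $f(\tilde x)-f^*$ and $g(\tilde x)$ by $c+2MR$. So each has expectation at most $c+2MR\,\mathbb P(Z>2)$. The geometric mean of the two bounds in Lemma 3, with $\ell\le\kappa$ and (4), gives

$$
MR\,\mathbb P(Z>2)\le MR\sqrt{\kappa/(2T)}=\sqrt5\,\varepsilon. \tag{12}
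$$

Since $2\sqrt5<5$, this proves (c). ∎

## Appendix D. Convergence Upper Bound for the Unchecked Average

Without the check, we need a crude bound on $f(\bar x)$ for the rare event $F:=\{Z>2\}$. Put

$$
\rho:=R\sqrt{1+20Z},\qquad Q:=\max_{t\le T}\,(a_t+b_t).
$$

**Lemma 4.** On every run, $f(\bar x)-f^*\le M\rho+\gamma M^2Q$.

*Proof.* If $\mathcal B=\emptyset$, use (3). Otherwise let $S_t:=\sum_{s\in\mathcal B,\,s<t}(f(x^s)-f^*)$. By (4), $\rho^2=R^2+2\gamma^2M^2\sum_{t<T}r_t$, and in particular $\rho\ge\gamma M$.

Summing (9) gives $\|y^t-x^*\|^2\le\rho^2-2\gamma S_t$. The inequality $s\le(s^2+\rho^2)/(2\rho)$ turns this into $\|y^t-x^*\|\le\rho-\gamma S_t/\rho$. Hence, for $t\in\mathcal B$,

$$
S_{t+1}\le S_t+M\|x^t-x^*\|\le\Big(1-\frac{\gamma M}\rho\Big)S_t+M\rho+\gamma M^2Q .
$$

So $S_t^+$ grows by at most $M\rho+\gamma M^2Q$ in each round of $\mathcal B$, and is constant in the other rounds. The claim follows from $f(\bar x)-f^*\le S_T/|\mathcal B|$. ∎

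**Proof of Theorem 2.** We have $g(\bar x)\le c$ unless $\mathcal B=\emptyset$, which can happen only on $F$. The constraint bound thus follows from (3) and (12).

For the objective, let $W:=\max_{t\le T}U_t$. We first show that each condition gives

$$
Q\le\frac{5W}\ell+\frac\kappa5. \tag{13}
$$

1. If $\delta_{\rm s}\le\delta$, then $5U_t/\ell=b_t+5a_t/\delta\ge a_t+b_t$.

2. Let $\mathcal C_0$ be deterministic. We may assume $\delta<\delta_{\rm s}$, so $\ell=\delta_{\rm s}\kappa$. Since $a_t\le W/\kappa$ for all $t\le T$, (6) gives $b_{t+1}\le(1-\delta_{\rm s}/2)b_t+2W/\kappa+1$ on every run. By induction, $b_t\le4W/\ell+2/\delta_{\rm s}$. Adding $a_t\le W/\ell$ gives (13).

3. Let the workers' compressors be deterministic. Then the first bound in (7) holds pathwise, so $a_t+1\le2/\delta$ by induction. In this case redefine $U_t:=2b_t/\delta_{\rm s}$ and $\ell:=10/\delta_{\rm s}$, with $V_t$ and $W$ changed accordingly. The second bound in (7) gives
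$$
|U_{t+1}|_t\le U_t-r_t+5(a_t+1)/\delta_{\rm s}\le U_t-r_t+\kappa .
$$
Thus (5) and (10) still hold, and so do Lemma 3 and (11). Now (13) follows from $b_t=5U_t/\ell$ and $a_t\le\kappa/5$.

Ville's inequality [12] states that a nonnegative supermartingale $(N_t)$ satisfies $\mathbb P(\max_tN_t\ge s)\le\mathbb E N_0/s$ for $s>0$. By (11), it applies to $N_t=V_t^2+(T-t)\ell\kappa^2$. Since $U_t\le V_t$, we get $\mathbb P(W\ge\lambda)\le T\ell\kappa^2/\lambda^2$. Therefore

$$
\mathbb E[W\mathbf 1_F]\le\kappa T\,\mathbb P(F)+\int_{\kappa T}^\infty\frac{T\ell\kappa^2}{\lambda^2}\,d\lambda\le2\ell\kappa .
$$

With (13), (4) and $\mathbb P(F)\le\frac12$, this yields $\gamma M^2\,\mathbb E[Q\mathbf 1_F]\le101\varepsilon$. Cauchy–Schwarz, $\mathbb EZ\le1$ and $\mathbb P(F)\le\kappa/T$ give

$$
M\,\mathbb E[\rho\mathbf 1_F]\le MR\sqrt{21\kappa/T}=\sqrt{210}\,\varepsilon<15\varepsilon .
$$

Outside $F$ we have $f(\bar x)-f^*\le c$, and on $F$ we use Lemma 4. Altogether, $\mathbb E[f(\bar x)-f^*]\le c+116\varepsilon$. ∎
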